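\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Logarithmic Second-Order Terms in Integrated Sensing and Communication with Perfect Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a message over $n$ uses of a state-dependent discrete memoryless channel and estimates the states from an echo that also reveals the receiver's output. The error probability $\epsilon$ is fixed, and the expected distortion may exceed its minimum by $\D$. We assume that the distortion level $\D/(1-\epsilon)$ is active and regular; for binary inputs every active level is regular. We show that the best codes carry $n\mathsf C(\D/(1-\epsilon))-O(\log n)$ nats, where $\mathsf C$ is the capacity-distortion function. Thus there is no dispersion term. If the channel to the receiver has a zero transition probability, we determine the coefficient of $\log n$ exactly. It is the sum of a new single-letter ratio of variances and an explicit integral of the ordinary feedback reliability function. For the remaining channels, we determine it up to an explicit single-letter gap. In particular, we obtain the second-order tradeoff of the binary channel with multiplicative Bernoulli state, which differs from the normal approximation proposed for it.
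\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform delivers data and probes the environment. For memoryless states, long blocks and vanishing error probability, the tradeoff between the two tasks is the capacity-distortion function $\mathsf C(\D)$ of \cite{KCK,AKWC}. Nikbakht, Wigger, Shamai and Poor \cite{NWSP} asked for the tradeoff at blocklength $n$ and error probability $\epsilon$. They proved that a normal approximation, with a backoff of order $\sqrt n$, is achievable, and stated a matching converse.

Their model has two features that this approximation does not reflect: the distortion is constrained only in expectation, and the encoder may react to the echo. On the Gaussian channel, an expected power constraint is known to inflate the usable power by $1/(1-\epsilon)$ \cite{Pol}, with a backoff of order $\sqrt{n\log n}$ \cite{YCDP}. With feedback added, Truong, Fong and Tan \cite{TFT} placed the Gaussian second-order term between a negative iterated logarithm and $+O(\sqrt{n\log n})$. For discrete memoryless channels (DMCs), feedback can improve the $\sqrt n$ term without cost constraints \cite{WSA} and under mean and variance constraints \cite{MW}. An exact logarithmic term was recently found for variable-length feedback codes \cite{Yavas}. We know of no earlier work that determines even the order of the second-order term for fixed-length feedback codes on DMCs under an active expected cost constraint.

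This work treats the model of \cite{NWSP} when the echo reveals the receiver's output, as it does in the example of that paper. Distortion is measured from its minimum, and $\D/(1-\epsilon)$ is assumed to be active and regular (Definition~\ref{def:reg}). For channels with a zero transition probability, we prove that the largest message set satisfies
\begin{equation}\label{eq:main}
\log \M^*(n,\epsilon,\D)=n\,\mathsf C\Big(\frac{\D}{1-\epsilon}\Big)-(\kappa+\theta)\log n+o(\log n),
\end{equation}
with $\kappa$ and $\theta$ given in \eqref{eq:kappa} and \eqref{eq:theta}. For strictly positive channels, the converse half of \eqref{eq:main} still holds, and the achievability half holds with an explicitly larger coefficient.

The dispersion disappears because the transmitter can spend distortion when the noise is unfavorable and recover it when the noise is favorable. The constant $\kappa$ is the price of this steering, which is paid equally at all time scales. The constant $\theta$ is the price of the deadline, which is paid in the last $O(\log n)$ channel uses. Both proofs separate these two effects for every regular channel, with or without zeros.

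\section{Problem Setup}
All alphabets are finite and logarithms are natural. The states $S_t$ are i.i.d.\ with pmf $P_S$ and independent of the message $M$, which is uniform on $\{1,\dots,\M\}$. A memoryless channel $P_{YZ|XS}$ produces the receiver's output $Y_t$ and the echo $Z_t$. The input $X_t$ is a function of $(M,Z^{t-1})$, the decision $\hat M$ is a function of $Y^n$, and the estimate $\hat S^n$ is a function of $(X^n,Z^n)$. We assume \emph{perfect feedback}: $Y_t$ is a function of $(X_t,Z_t)$.

\begin{definition}
For a distortion function $d$, let $\M^*(n,\epsilon,\D)$ be the largest $\M$ for which some code satisfies
\[
\Pr[\hat M\ne M]\le\epsilon,\qquad \frac1n\sum_{t=1}^n\E[d(S_t,\hat S_t)]\le \D .
\]
\end{definition}

Let $W(y|x)=\sum_{s,z}P_S(s)P_{YZ|XS}(y,z|x,s)$, and discard outputs that no input can produce. We say that $W$ \emph{has a zero} if $W(y|x)=0$ for some $x,y$. We write $I(P)$ for the mutual information across $W$ under the input pmf $P$, and $c(P)$ for the $P$-mean of a function $c$.

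\section{Optimal Estimator}
For every encoder, the symbolwise Bayes estimator $\hat s^*(x,z)\in\arg\min_{\hat s}\E[d(S,\hat s)|X=x,Z=z]$ is optimal \cite[Appendix~A]{AKWC}. Its distortion is $\frac1n\sum_t\E[c(X_t)]$, where $c(x):=\E[d(S,\hat s^*(x,Z))|X=x]$. We call $c$ the cost. Subtracting a constant from $d$, we assume that $\min_xc(x)=0$.

Let $\mathsf C(\D):=\max\{I(P):c(P)\le\D\}$, and let $\D_{\rm comm}$ be the least distortion at which $\mathsf C$ equals the capacity of $W$. Put
\[
\D_\epsilon:=\D/(1-\epsilon),\qquad \R:=\mathsf C(\D_\epsilon).
\]
The level $\D_\epsilon$ is \emph{active} if $0<\D_\epsilon<\D_{\rm comm}$. In that case, let $P^*$ attain $\R$, with support $\mathcal X^*$ and output pmf $Q$. The Kuhn--Tucker conditions give $c(P^*)=\D_\epsilon$, $Q>0$, and a multiplier $\lambda>0$ with
\begin{equation}\label{eq:kkt}
\KL(W(\cdot|x)\|Q)=\R+\lambda(c(x)-\D_\epsilon)-\beta(x),
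\end{equation}
where $\beta\ge0$, and $\beta=0$ on $\mathcal X^*$.

\begin{definition}\label{def:reg}
An active level $\D_\epsilon$ is \emph{regular} if (i) $\beta>0$ outside $\mathcal X^*$, (ii) the rows $W(\cdot|x)$, $x\in\mathcal X^*$, are linearly independent, and (iii) $c$ is not constant on $\mathcal X^*$.
\end{definition}

For binary inputs, every active level is regular, since both inputs are used and they have different rows and costs. \emph{Throughout, $\epsilon\in(0,1)$ is fixed and $\D_\epsilon$ is active and regular.}

Let $\G:=\R-\lambda\D_\epsilon$. By \eqref{eq:kkt}, the gap between $I(P)$ and the tangent to $\mathsf C$ at $\D_\epsilon$ is
\begin{equation}\label{eq:ell}
\ell(P):=\G+\lambda c(P)-I(P)=\KL(PW\|Q)+\beta(P).
\end{equation}
By (i) and (ii), $\ell$ vanishes only at $P^*$. Evaluating it at a letter of cost zero shows that $\G>0$.

\section{Main Results}
Let $(X,Y)\sim P^*W$, and define $i(x,y):=\log\frac{W(y|x)}{Q(y)}$ and $\jmath:=i-\R$. Let $\mathcal U\subseteq L^2(Q)$ consist of the functions $\E[g(X)|Y]$. Its orthogonal complement consists of the functions $h$ with $\E[h(Y)|X]=0$. By (ii), there is a unique $f\in\mathcal U$ with $\E[f(Y)|X]=\E[\jmath|X]$. Let $h$ be the projection of $\E[\jmath|Y]$ onto $\mathcal U^\perp$, and define $r$ by
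\begin{equation}\label{eq:dec}
\jmath(X,Y)=f(Y)+h(Y)+r(X,Y).
\end{equation}
Then $\E[r|X]=0$, $\E[r|Y]\in\mathcal U$ and $\E[fh]=\E[rh]=0$. All three terms have mean zero. Denote their variances by $V_f,V_h,V_r$. By \eqref{eq:kkt} and (iii), $V_f>0$. Also, $V_r=0$ exactly when $i(X,Y)$ is a function of $Y$, which is the singular case of \cite{AW}. Define
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\sigma^2}{2V_f},\qquad
\sigma^2:=\begin{cases}V_h+\big(\sqrt{V_r}-\sqrt{V_f}\big)_+^2,&V_r>0,\\ V_h+V_f,&V_r=0.\end{cases}
\end{equation}

The end of the block is described by short codes. A \emph{$(T,k)$-code} is a deterministic code of length $T$ for $W$ with output feedback, any number $K\ge1$ of equiprobable messages, and error probability at most $e^{-k}$. Its \emph{loss} is
\[
T\G+\lambda\sum_{t\le T}\E[c(X_t)]-\log K .
\]
Let $\Theta(T,k)$ be the least loss of a $(T,k)$-code. For $k\ge1$ we have $K\le2|\mathcal Y|^T$. So if $T=Ak$ with $A$ fixed, Fano's inequality gives
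\begin{equation}\label{eq:fano}
\log K\le\sum_{t\le T} I(X_t;Y_t|Y^{t-1})+O(1).
\end{equation}

\begin{theorem}[Achievability Bound]\label{th:ach}
For every $\eta>0$ there is $A_0$ such that, for each integer $A\ge A_0$, all large $n$, and $k=\lceil\log n\rceil$,
\[
\log\M^*(n,\epsilon,\D)\ge n\R-(\kappa+\eta)\log n-\Theta(Ak,k).
\]
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:ach}.\end{IEEEproof}

\begin{theorem}[Converse Bound]\label{th:con}
For each integer $A\ge1$ and $k=\lfloor\log n-\sqrt{\log n}\rfloor$,
\[
\log\M^*(n,\epsilon,\D)\le n\R-\kappa\log n-\Theta(Ak,k)+o(\log n).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:con}.\end{IEEEproof}

It remains to evaluate $\Theta$. Let $P_e(m,K)$ be the least error probability for $K$ messages and $m$ uses of $W$, with feedback and no cost constraint. For every DMC and $x>0$, the limit
\[
\mathsf E(x):=\lim_{m\to\infty}-\tfrac1m\log P_e(m,\lceil e^{mx}\rceil)\in[0,\infty]
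\]
exists and is characterized in \cite[Theorem~1]{Zong}. It is nonincreasing, and positive below capacity. Let $\Gamma(x):=\min\{c(P):I(P)\ge x\}$ and $\rho(x):=\G+\lambda\Gamma(x)-x$. The function $\rho$ is convex, so $\rho''$ is a nonnegative measure. With $1/\infty=0$, define
\begin{equation}\label{eq:theta}
\psi(s):=\sup_{0<x<\R}\frac{(s-x)_+}{\mathsf E(x)},\qquad \theta:=\int_{(0,\R)}\psi(s)\,\rho''(ds).
\end{equation}
The transform $\psi$ also underlies Sahai's uncertainty-focusing bound \cite{Sahai}. Finally, let $\B:=-\log\E[e^{-i(X,Y)/2}]>0$. Set $\tau_0:=0$ if $W$ has a zero, and $\tau_0:=1/\B$ otherwise.

\begin{proposition}\label{prop}
For every integer $A\ge\max\{1,1/\mathsf E(\R)\}$,
\[
\theta\le\liminf_{k\to\infty}\frac{\Theta(Ak,k)}k\le\limsup_{k\to\infty}\frac{\Theta(Ak,k)}k\le\theta+\tau_0\G<\infty .
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:prop}.\end{IEEEproof}

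\begin{theorem}[Second-Order Tradeoff]\label{th:main}
Assume perfect feedback, $\epsilon\in(0,1)$, and that $\D_\epsilon$ is active and regular. If $W$ has a zero, then \eqref{eq:main} holds. If $W$ has no zero, then $\theta>0$ and
\[
\kappa+\theta-o(1)\le\frac{n\mathsf C(\D_\epsilon)-\log\M^*(n,\epsilon,\D)}{\log n}\le\kappa+\theta+\frac{\G}{\B}+o(1).
\]
\end{theorem}
\begin{IEEEproof}
Insert Proposition~\ref{prop} into Theorems~\ref{th:ach} and~\ref{th:con}, and let $\eta\to0$. If $W$ has no zero, then $\mathsf E$ is finite, so $\psi>0$ on $(0,\R)$. The measure $\rho''$ is nonzero there, by \eqref{eq:rho} below and $\rho(0)=\G>0$.
\end{IEEEproof}

\begin{remark}
If two rows of $W$ have disjoint supports, then $\mathsf E$ is infinite below the zero-error feedback capacity and equals the sphere-packing exponent above it \cite[Theorem~1]{Zong}. The whole coefficient in \eqref{eq:main} is then single-letter. The same is true for the example in Section~\ref{sec:ex}.
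\end{remark}

\section{Comparisons and Examples}
\subsection{Earlier Bounds}
Theorem~2 and Proposition~1 of \cite{NWSP} would give the limiting rate $\mathsf C(\D)$. Since $\mathsf C(\D_\epsilon)>\mathsf C(\D)$, they do not hold under our assumptions. Their proof evaluates the information density as if the inputs were i.i.d. The first-order gain has the same source as in \cite{Pol,YCDP}: a fraction $\epsilon$ of the messages is abandoned in favor of pure sensing. Our contribution is the second-order term.

Two special cases serve as checks. For a noiseless channel, $V_h=V_r=0$ and $\theta=0$. This gives the backoff $\frac12\log n$, as does counting the cheapest input words. For the Gaussian channel with quadratic cost, which our theorems do not cover, the formulas give $V_h=0$, $V_f=V_r=\frac12$ and $\kappa=\theta=0$. This agrees with the iterated-logarithm backoff achieved in \cite{TFT}.

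\subsection{Binary Channel with Multiplicative Bernoulli State}\label{sec:ex}
As in \cite{NWSP}, let $Y=Z=SX$ with binary $X$, Bernoulli-$q$ state, $0<q<1$, and Hamming distortion. Then $c(1)=0$ and $c(0)=\min\{q,1-q\}$. If $P(1)=a$, the mutual information is $I(a)=H_b(qa)-aH_b(q)$, where $H_b$ is the binary entropy. At an active level, $P^*(1)=\alpha:=1-\D_\epsilon/c(0)$.

In \eqref{eq:dec} we have $h=0$ and $f(1)-f(0)=I'(\alpha)/q$. Moreover, $r(0,0)=0$, $r(1,0)=\log(1-q)$ and $r(1,1)=-\frac{1-q}q\log(1-q)$. Also $\rho'(I(a))=I'(\alpha)/I'(a)-1$ for $\alpha<a<1$. Hence
\[
\kappa=\frac12\left(\sqrt{\frac{1-q}{1-q\alpha}}\;\frac{\log(1-q)}{I'(\alpha)}-1\right)_+^2,\qquad
\theta=\int_\alpha^1\frac{q\,|I'(\alpha)|\,\psi(I(a))}{a(1-qa)\,I'(a)^2}\,da .
\]
Below capacity, $\mathsf E$ is the sphere-packing exponent
\begin{equation}\label{eq:Z}
\mathsf E(x)=\sup_{p>1,\;0<a<1}\Big\{-\log\big[qa^{p}+\big(1-a+a(1-q)^{1/p}\big)^{p}\big]-(p-1)x\Big\}.
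\end{equation}
The inequality $\le$ is the sphere-packing bound with feedback \cite[Theorem~1]{Nak}.

For $\ge$, we use a variant of the tilted matching of Zigangirov and D'yachkov \cite{Zig,Dya}. Give each of $K$ messages the weight $(\text{likelihood}/K)^{1/p}$. One message is the default decision, and $w$ is the total weight of the others. The heaviest of these others send $1$, using as few as needed to reach weight $aw$. All remaining messages send $0$. If $Y=0$, then $w$ is multiplied by at most $1-a+a(1-q)^{1/p}$. If $Y=1$, the heaviest survivor becomes the default, so $w$ is multiplied by at most $aq^{1/p}$. The error probability is at most the sum of the final $w^p$ over all output sequences, and initially $w^p\le K^{p-1}$. This proves \eqref{eq:Z}.

For instance, take $q=0.4$ and $\epsilon=0.05$ as in \cite{NWSP}, and $\D=0.114$. Then $\alpha=0.7$, $\kappa\approx0.17$ and $\theta\approx0.20$. The limiting rate is about $0.1218$ nats, whereas $\mathsf C(\D)\approx0.1173$.

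\section{Proof of Theorem~\ref{th:ach}}\label{sec:ach}
Fix $\eta\in(0,1)$. Constants $C$ may depend on $\eta$ but not on $A$. We write $\jmath_t=\jmath(X_t,Y_t)$. A \emph{strategy} is a rule that selects each input in $\mathcal X^*$ as a function of the past outputs.

\subsection{Shaping the Information Density}
The first lemma reduces the unpredictable fluctuation of the information density while keeping the output exactly i.i.d. As in \cite{SK,SF}, the transmitter sends a quantity whose law is matched to the receiver's posterior. Here that quantity is a part of the information density itself.

\begin{lemma}\label{lem}
There are a length $L$, a random strategy $\omega$ of length $L$, and a function $\phi$ with $\E[\phi(\omega)]=0$, such that $Y^L\sim Q^L$, $\E[\sum_{t\le L}\jmath_t]=0$, and
\[
\E\Big[\Big(\sum_{t\le L}\jmath_t-\phi(\omega)\Big)^2\Big]\le L(\sigma^2+\eta).
\]
If $V_r=0$, one can take $L=1$ and $\phi=0$.
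\end{lemma}
\begin{IEEEproof}
If $V_r=0$, draw one input from $P^*$. Otherwise, let $\tau=(\sqrt{V_r/V_f}-1)_+$ and $v=h-\tau f$, so that $\E[v^2]=\sigma^2$. Choose $g$ with $\E[g(X)|Y]=(1+\tau)f+\E[r|Y]$, and put $e=(1+\tau)f+r-g$. Then
\[
\jmath=g(X)+v(Y)+e(X,Y),\qquad \E[g]=0,\qquad \E[e|Y]=0 .
\]
Since $\E[gr]=0$ and $\E[gf]=(1+\tau)V_f+\E[rf]$,
\[
\varsigma^2:=\E[g^2]-\E[e^2]=2\E[g(e+g)]-\E[(e+g)^2]=(1+\tau)^2V_f-V_r\ge0 .
\]

Use $N$ blocks of length $b$. Let $g_j,v_j,e_j$ be the sums of $g,v,e$ over block $j$, divided by $\sqrt b$. The encoder draws independent standard normal variables $\xi_j$ in advance. We arrange inductively that the input of each block has law $P^{*b}$ given all earlier outputs. The first block is simply drawn from $P^{*b}$.

Suppose this holds for block $j$. Given all outputs through block $j$, the inputs of that block are independent with laws $P_{X|Y}(\cdot|Y_t)$. So $e_j$ is conditionally a normalized sum of independent, centered, bounded variables. Its conditional variance tends to $\E[e^2]$ in probability as $b\to\infty$. By Lindeberg's theorem and bounded convergence, the quadratic Wasserstein distance between the conditional law of $\varsigma\xi_j-e_j$ and $\mathcal N(0,\E[g^2])$ tends to zero in mean square. The law of $g_{j+1}$ under $P^{*b}$ has the same limit.

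For each output history, take a coupling of $\varsigma\xi_j-e_j$ with a word of law $P^{*b}$ that minimizes the mean square of $g_{j+1}+e_j-\varsigma\xi_j$. The encoder knows $\varsigma\xi_j-e_j$ and draws block $j+1$ from this coupling. This continues the induction, and $\|g_{j+1}+e_j-\varsigma\xi_j\|_2\to0$.

The outputs are i.i.d.\ with pmf $Q$. With $L=Nb$, the triangle inequality gives
\[
\limsup_{b\to\infty}\Big\|\frac1{\sqrt b}\sum_{t\le L}\jmath_t-\varsigma\sum_{j<N}\xi_j\Big\|_2\le\sqrt N\sigma+\|g\|_2+\|e\|_2 .
\]
Choose $N$ and then $b$ large. The encoder's randomness determines a strategy $\omega$. The conditional mean of $\sum\jmath_t$ given that randomness depends only on $\omega$; call it $\phi(\omega)$. It predicts $\sum\jmath_t$ at least as well as $\sqrt b\,\varsigma\sum\xi_j$ does.
\end{IEEEproof}

\subsection{Codebook Generation}
Choose $\gamma$ with $\E[\gamma(X)|Y]=f/V_f$. Then $\E[\gamma]=0$ and $\E[\gamma\jmath]=\E[\gamma f]=1$.

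A \emph{frame with tilt $u$} consists of $L$ channel uses and has a random label $\omega$. With probability $1-\eta$, the label is a strategy drawn as in Lemma~\ref{lem}, and this strategy is played. With probability $\eta$, the label is a special symbol $\star$, with $\phi(\star)=0$, and the input is drawn from
\[
P^{*L}(x^L)\Big(1+\frac u\eta\sum_{t\le L}\gamma(x_t)\Big).
\]
The output of a frame has density $\Lambda=1+\frac u{V_f}\sum_t f(y_t)$ with respect to $Q^L$. Put $\Delta=\sum_t\jmath_t-\phi(\omega)$, $w=L/(2V_f)$ and $\sigma_\eta^2=\sigma^2+\eta(2+\E[\jmath^2])$. There is $u_0>0$ such that, for $|u|\le u_0$, the frame is well defined, $\Lambda\ge\frac12$, and
\begin{equation}\label{eq:frame}
\E[\Delta]=Lu,\qquad \mathrm{Var}[\Delta]\le L\sigma_\eta^2,\qquad \E[\log\Lambda]\le(1+\eta)wu^2 .
\end{equation}

Let $T=Ak$. Take a $(T,k)$-code $\mathcal C$ of loss $\Theta(T,k)$, with $K$ messages and expected total cost $c_{\mathcal C}$. Put
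\[
a=\lambda(T\D_\epsilon-c_{\mathcal C})-\eta\log n,\qquad \kappa_\eta=(1+2\eta)\sigma_\eta^2/(2V_f).
\]
We use $\M_0=\lceil K\exp\{(n-T)\R+a-(\kappa_\eta+2\eta)\log n\}\rceil$ messages, so that
\begin{equation}\label{eq:M0}
\log\M_0\ge n\R-\Theta(T,k)-(\kappa_\eta+3\eta)\log n .
\end{equation}

Each message is assigned an independent copy of the following random strategy of length $n-T$. It starts with a preamble of $n_0$ i.i.d.\ $P^*$ inputs. Frames numbered downward, $j=j_1,\dots,j_0+1$, fill the remaining time. Here $j_0=A'k$, with a constant $A'$ chosen below. If $V_r>0$, there are $\lfloor n/(2L)\rfloor$ frames. If $V_r=0$, there are $n-T$ frames and no preamble.

All labels $\omega_j$ are drawn in advance. After the preamble, the strategy computes
\[
\zeta=\zeta_{j_1}=\Big\lfloor\sum_{t\le n_0}\jmath_t+\sum_j\phi(\omega_j)-a\Big\rfloor .
\]
Frame $j$ uses the tilt $u_j=-\zeta_j/(Lj)$, and then $\zeta_{j-1}=\zeta_j+\Delta_j$. If ever $|u_j|>u_0$, steering stops, and that frame and all later ones use tilt zero. Spreading the current deviation over the remaining time is the re-solving rule of online allocation; see, e.g., \cite{Bray}. By construction,
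\begin{equation}\label{eq:track}
\sum_{t\le n-T}\jmath_t=a+\zeta_{j_0}+O(1).
\end{equation}

\subsection{Encoding, Decoding and Estimation}
We use an alarm signal that costs nothing unless it is sent, in the spirit of \cite{BNZ}. A \emph{signature} is a random word $\tilde X^m\sim P^{*m}$ known to both terminals. Its alarm sounds if $\sum_{t\le m}i(\tilde X_t,Y_t)\ge\sqrt k$ on the designated $m$ outputs. By Markov's inequality,
\begin{equation}\label{eq:alarm}
\begin{aligned}
\Pr[\text{alarm}]&\le e^{-\sqrt k}&&\text{if the outputs are independent of the signature},\\
\Pr[\text{no alarm}]&\le e^{\sqrt k/2-m\B}&&\text{if the signature is sent}.
\end{aligned}
\end{equation}

The transmitter first plays the strategy of its message. Both terminals then order the messages by decreasing likelihood. Let $\nu$ be the rank of the true message.

If $\nu\le K$, the transmitter sends $\nu$ with $\mathcal C$, after a uniform cyclic shift known to both terminals. Otherwise, it sends a signature of length $m=\lceil2k/\B\rceil$. Both terminals test the first $m$ of the last $T$ outputs. If the alarm sounds, they use the remaining $T-m$ symbols to convey $\nu$ with an ordinary code of size $\lceil Kn^{C_1+1}\rceil$, where $C_1$ is defined in \eqref{eq:tail}. If it does not sound, the receiver decodes $\mathcal C$. The states are estimated by $\hat s^*$.

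\subsection{Error Analysis}
By Hoeffding's inequality, $|\zeta|\le z_n:=C\sqrt{n\log n}$ except with probability $O(1/n)$. For an integer $|z|\le z_n$, let $\Pr_z$ be the law obtained by replacing $\zeta$ with $z$. Under $\Pr_z$, each label is independent of the past, so \eqref{eq:frame} applies conditionally. We first work under $\Pr_z$, stopping all martingales when steering stops.

\emph{Tracking error.} The increments
\[
\delta_j:=u_{j-1}-u_j=-\frac{\Delta_j-Lu_j}{L(j-1)}
\]
are martingale differences bounded by $C/j$. Azuma's inequality gives $\Pr_z[\max_j|u_j-u_{j_1}|\ge y]\le2e^{-y^2j_0/C}$, and $u_{j_1}=O(z_n/n)$. Fix $A'$ so that this bound is $O(n^{-2})$ at $y=u_0/2$. Outside that event, steering never stops and $|\zeta_{j_0}|\le C\log n$. Taking $y=(\log n)^{-1/4}$ shows that $|\zeta_{j_0}|\le C(\log n)^{3/4}$ except with probability $O(e^{-\sqrt{\log n}/C})$.

\emph{Output likelihood.} Let $\chi_j=(j-1)(2u_j\delta_j+\delta_j^2)$. If steering never stops, telescoping gives
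\begin{equation}\label{eq:tele}
\sum_j\chi_j\ge\sum_ju_j^2-j_1u_{j_1}^2 .
\end{equation}
The variable $\log\Lambda_j+(1+2\eta)w\chi_j$ is bounded in absolute value by $C(|u_j|+1/j)$. By \eqref{eq:frame}, its conditional mean is at most $(1+\eta)wu_j^2+\kappa_\eta/(j-1)$. By Hoeffding's lemma, for a small constant $s>0$, its centered conditional moment generating function at $s$ is at most $\exp\{s\eta w(u_j^2+j^{-2})\}$. Hence, except with probability $e^{-x}$,
\[
\sum_j\big(\log\Lambda_j+(1+2\eta)w\chi_j\big)\le(1+2\eta)w\sum_ju_j^2+\kappa_\eta\log n+C+x/s .
\]

Let $\bar P$ be the actual output law of the random strategy, and let $\Phi=\bar P(Y^{n-T})/Q^{n-T}(Y^{n-T})$. Reweighting $\Pr_z$ by $1/\prod_j\Lambda_j$ makes the outputs i.i.d.\ with pmf $Q$. Thus $\E_z[\Phi/\prod_j\Lambda_j]=1$. By Markov's inequality and \eqref{eq:tele},
\begin{equation}\label{eq:Phi}
\Pr_z\big[\log\Phi>\kappa_\eta\log n+C(1+x+z^2/n)\big]\le2e^{-x}+O(n^{-2}).
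\end{equation}

\emph{Return to the actual law.} If $V_r=0$, then $\zeta$ is constant and nothing is needed. If $V_r>0$, the preamble hides the dependence of $\zeta$ on the labels. Indeed, $\E[\mathrm{Var}(\jmath|Y)]>0$. So, outside an exponentially unlikely set of $Y^{n_0}$, the preamble sum has conditional variance at least $n/C$. Its terms are conditionally independent and bounded. The Berry--Esseen theorem then gives $\Pr[\zeta=z\,|\,Y^{n_0},(\omega_j)_j]\le C/\sqrt n$ for all $z$. Therefore, for any events $\mathcal B_z$ determined by $Y^{n_0}$ and the frames,
\begin{equation}\label{eq:transfer}
\Pr[\mathcal B_\zeta]\le C\sqrt{\log n}\,\max_{|z|\le z_n}\Pr_z[\mathcal B_z]+O(1/n).
\end{equation}

The information density of the transmitted strategy is $\imath=(n-T)\R+\sum_{t\le n-T}\jmath_t-\log\Phi$. Apply \eqref{eq:transfer} to the tracking bounds, and to \eqref{eq:Phi} with $x=\sqrt{\log n}$ and $x=2\log n$. Since $\E[\zeta^2]=O(n)$, \eqref{eq:track} gives
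\begin{align}
\Pr[\imath<(n-T)\R+a-(\kappa_\eta+\eta)\log n]&=o(1),\notag\\
\Pr[\imath<(n-T)\R+a-C_1\log n]&=O(1/n),\label{eq:tail}
\end{align}
with $C_1$ independent of $A$. Given the transmitted strategy and the outputs, the mean of $\nu-1$ is at most $\M_0e^{-\imath}$. Hence
\begin{equation}\label{eq:rank}
\Pr[\nu>K]=o(1),\qquad \Pr[\nu>\lceil Kn^{C_1+1}\rceil]=O(1/n).
\end{equation}

\emph{The last $T$ symbols.} Errors of $\mathcal C$ and missed alarms each have probability at most $1/n$. Let $P_{\mathcal C}$ be the average input pmf of $\mathcal C$. By \eqref{eq:fano}, $\log K\le TI(P_{\mathcal C})+O(1)$, and so $T\ell(P_{\mathcal C})\le\Theta(T,k)+O(1)$. Proposition~\ref{prop} gives $\limsup_k\ell(P_{\mathcal C})\le C/A$. Thus $P_{\mathcal C}$ is close to $P^*$ when $A$ is large.

The code used after an alarm then has rate at most the midpoint between $\R$ and the capacity of $W$. Its maximal error probability can be made at most $e^{-(T-m)/C}$, which is below $1/n$ for large $A$. The total error probability is $O(1/n)$.

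\subsection{Expected Distortion}
The tracking bounds, \eqref{eq:transfer} and $|\zeta_{j_0}|=O(n)$ give $\E|\zeta_{j_0}|=o(\log n)$. By \eqref{eq:kkt} and \eqref{eq:track}, the first $n-T$ inputs have expected cost $(n-T)\D_\epsilon+a/\lambda+o(\log n)$. By \eqref{eq:alarm} and \eqref{eq:rank}, the last $T$ have expected cost at most $c_{\mathcal C}+o(\log n)$. The total is at most $n\D_\epsilon-(\eta/\lambda-o(1))\log n$.

Hence, for large $n$, some realization of the strategies, shift and signature has total expected cost $c_0$ and error probability $\epsilon_0$ with
\[
c_0+n\D_\epsilon\,\epsilon_0/\epsilon\le n\D_\epsilon-1 .
\]
In particular, $\epsilon_0<\epsilon$ and $c_0\le(1-\epsilon_0)n\D_\epsilon-1$. Enlarge the message set to $\M=\lfloor\M_0(1-\epsilon_0)/(1-\epsilon)\rfloor$, and let each new message send a letter of cost zero throughout. The probability of correct decoding is at least $1-\epsilon$. The expected cost $c_0\M_0/\M$ is at most $n\D$, because $\M_0$ is exponentially large. Since $\kappa_\eta\to\kappa$ as $\eta\to0$, \eqref{eq:M0} proves the theorem.

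\section{Conclusions}
With perfect feedback and at active, regular distortion levels, fixed-length ISAC codes come within $O(\log n)$ nats of $n\mathsf C(\D/(1-\epsilon))$. The logarithmic term splits into a single-letter steering loss and the loss of a code of logarithmic length. We evaluated the latter exactly for channels with a zero. For strictly positive channels, the gap $\G/\B$ in Proposition~\ref{prop} remains open.

\appendices
\section{Proof of Theorem~\ref{th:con}}\label{app:con}
Take an optimal code and put $b_n=n\R-\log\M$. By Theorem~\ref{th:ach} and Proposition~\ref{prop}, $b_n\le O(\log n)$. Also $\log\M=O(n)$.

We may generate each $Z_t$ from $(X_t,Y_t)$ and a finite-valued variable $U$ that is drawn in advance, independently of $M$. Given $U$, the code is a deterministic feedback code for $W$. Let $\cF_t=\sigma(U,Y^t)$ and $\cG_t=\sigma(U,M,Y^t)$.

\subsection{Failures Are Decided Early}
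Let $\mathcal A=\{\hat M=M\}$, $p=\Pr[\mathcal A]\ge1-\epsilon$ and $\tilde\Pr=\Pr[\,\cdot\,|\mathcal A]$. Define
\[
\mathcal L=\sum_{t\le n}i(X_t,Y_t)-\log(\M p).
\]
On $\mathcal A$, the message is a function of $Y^n$. So on $\mathcal A$, $\mathcal L$ is the log-likelihood ratio of $\tilde\Pr_{UY^n}$ to $P_U\times Q^n$. Let $J=J_1+J_2+J_3$, where
\[
J_1=\tilde\E[\mathcal L],\qquad J_2=\tilde\E\sum_t\beta(X_t),\qquad J_3=\lambda\,\E\Big[1_{\mathcal A^c}\sum_tc(X_t)\Big].
\]
All three are nonnegative, and $\tilde\E|\mathcal L|\le J_1+1$. The distortion constraint gives $\lambda\tilde\E\sum_tc(X_t)\le\lambda n\D_\epsilon-J_3$. Let $\Xi_t$ be the $\cG_t$-martingale with increments $i(X_t,Y_t)-\KL(W(\cdot|X_t)\|Q)$. By \eqref{eq:kkt},
\begin{equation}\label{eq:J}
J\le b_n+\tilde\E[\Xi_n]+O(1).
\end{equation}

Let $p_t=\Pr[\mathcal A|\cG_t]$ and $\varepsilon_t=\E|1_{\mathcal A}-p_t|=2\E[p_t(1-p_t)]$. We claim that
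\begin{equation}\label{eq:early}
\varepsilon_t\le C(J+1)/t .
\end{equation}
(A related polarization of the terminal error probability appears in \cite{Yavas}.) No pmf $P$ has both $c(P)=0$ and $\ell(P)=0$. By compactness, there is $\delta>0$ with $c(P)+\beta(P)+\|PW-Q\|_1\ge4\delta$ for all $P$. Let $\hat P$ and $\hat Q$ be the types of $X^t$ and $Y^t$. Then one of the following $\cG_t$-measurable events occurs:
\[
\mathcal O_1=\{\|\hat Q-Q\|_1\ge\delta\},\quad \mathcal O_2=\{\beta(\hat P)\ge\delta\},\quad \mathcal O_3=\{c(\hat P)\ge\delta\},\quad \mathcal O_4=\{\|\hat Q-\hat PW\|_1\ge\delta\}.
\]
Therefore
\[
\varepsilon_t/2\le\tilde\Pr[\mathcal O_1]+\tilde\Pr[\mathcal O_2]+\Pr[\mathcal A^c\cap\mathcal O_3]+\Pr[\mathcal O_4].
\]
The event $\mathcal O_1$ has exponentially small $Q^t$-probability, so data processing bounds the first term by $C(J_1+1)/t$. Markov's inequality bounds the next two by $CJ_2/t$ and $CJ_3/t$. The last is exponentially small by Azuma's inequality. This proves \eqref{eq:early}.

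For $t=1,2,4,\dots$ and $t'=\min\{2t,n\}$, H\"older's inequality gives
\[
|\E[1_{\mathcal A}(\Xi_{t'}-\Xi_t)]|=|\E[(1_{\mathcal A}-p_t)(\Xi_{t'}-\Xi_t)]|\le\varepsilon_t^{3/4}\|\Xi_{t'}-\Xi_t\|_4\le C\sqrt t\,\min\Big\{1,\frac{J+1}t\Big\}^{3/4}.
\]
Summing over these $t$ gives $|\tilde\E[\Xi_n]|\le C\sqrt{J+1}$. By \eqref{eq:J},
\[
J=O(\log n),\qquad J\le b_n+O(\sqrt{\log n}).
\]

\subsection{Reduction to a Reliable Code}
Let $N=\lfloor n/\log n\rfloor$, $t_0=n-N$ and $\mathcal A'=\{p_{t_0}\ge\frac12\}$. Then $\Pr[\mathcal A\triangle\mathcal A']\le\varepsilon_{t_0}=O(\log n/n)$. \emph{From now on, $\Pr$ and $\E$ are conditioned on $\mathcal A'$.} Since $\mathcal A'\in\cG_{t_0}$, the channel after time $t_0$ is still $W$.

The new law and $\tilde\Pr$ are both mixtures that give weight $1-O(\log n/n)$ to the law conditioned on $\mathcal A\cap\mathcal A'$. Using $|\mathcal L|=O(n)$ and regularity condition (i), we get
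\begin{equation}\label{eq:rel}
\Pr[\hat M\ne M]=O(\log n/n),\qquad \E|\mathcal L|+\sum_{t\le n}\Pr[X_t\notin\mathcal X^*]=O(\log n).
\end{equation}
For $t>t_0$, let $P_t$ be the law of $X_t$ given $\cF_{t-1}$. By \eqref{eq:ell},
\[
\sum_{t>t_0}\E[\ell(P_t)]=-H(Y_{t_0+1}^n|\cF_{t_0})+\sum_{t>t_0}\E[\beta(X_t)-\log Q(Y_t)].
\]
Under $\tilde\Pr$, the right side is at most $J_1+J_2$, by the chain rule. The conditional entropy of a two-component mixture is within $\log2$ of the mixture of the conditional entropies. So changing the law changes the right side by $O(1+N\log n/n)=O(1)$. Hence
\begin{equation}\label{eq:budget}
\sum_{t>t_0}\E[\ell(P_t)]\le b_n+O(\sqrt{\log n})\le O(\log n).
\end{equation}
Put $T=Ak$. We bound the terms with $t\le n-T$ and $t>n-T$ separately.

\subsection{The Steering Loss}
We show that
\begin{equation}\label{eq:steer}
\sum_{t_0<t\le n-T}\E[\ell(P_t)]\ge(\kappa-o(1))\log n .
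\end{equation}
We may assume $\sigma>0$. Call a random variable \emph{negligible} if it is bounded by $O(n)$ and has $L^1$ norm $O(\log^2n)$.

Let $u_t=\E[f(Y_t)|\cF_{t-1}]$. The variational formula for divergence gives $\ell(P_t)\ge\sup_s\{su_t-\log\E_Q[e^{sf}]\}$. Hence $\ell(P_t)\ge u_t^2/C$ always, and
\begin{equation}\label{eq:quad}
\ell(P_t)\ge(1-o(1))\frac{u_t^2}{2V_f}\qquad\text{if }|u_t|\le1/\log n .
\end{equation}
Set $\bar u_t=u_t$ if $|u_t|\le1/\log n$ and $t\le n-T$, and $\bar u_t=0$ otherwise. By \eqref{eq:budget}, $\sum_{t>t_0}|u_t-\bar u_t|$ is negligible. Put $\Sigma=\sum_{t>t_0}\bar u_t$ and $\Sigma_m=\Sigma-\E[\Sigma|\cF_{n-m}]$.

Fix $m$ with $\log^7n\le m\le N$. The estimates below are uniform in $m$. With sums over $n-m<t\le n$, define
\begin{align*}
\mathsf F&=\sum(f(Y_t)-u_t),& \mathsf H'&=\sum\big(h(Y_t)-\E[h(Y_t)|\cF_{t-1}]\big),\\
\mathsf N&=\sum r(X_t,Y_t)1\{X_t\in\mathcal X^*\},& \mathsf H&=\sum h(Y_t)1\{X_t\in\mathcal X^*\}.
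\end{align*}
The first two are sums of bounded martingale differences for $(\cF_t)$, and the last two for $(\cG_t)$. Each exceeds $\sqrt m\log n$ in absolute value with probability at most $2e^{-\log^2n/C}$. So the product of any of them with a negligible variable has mean $O(\sqrt m\log^3n)=o(m)$. By \eqref{eq:rel}, $\mathsf H-\mathsf H'$ is negligible.

For each $\delta>0$, compactness gives $\|P-P^*\|_1\le\delta+C_\delta\ell(P)$. By \eqref{eq:budget}, $\sum\E\|P_t-P^*\|_1=o(m)$. Therefore, up to errors $o(m)$,
\begin{equation}\label{eq:mom}
\E[\mathsf F^2]=mV_f,\quad \E[\mathsf N^2]=mV_r,\quad \E[\mathsf H^2]=\E[\mathsf H'^2]=mV_h,\quad \E[\mathsf F\mathsf H']=\E[\mathsf F\mathsf H]=\E[\mathsf N\mathsf H]=0 .
\end{equation}
By \eqref{eq:rel}, $\sum_{t\le n}\jmath_t$ is a constant plus a negligible variable. With \eqref{eq:dec}, this yields
\begin{equation}\label{eq:pin}
\Sigma_m+\mathsf F+\mathsf H+\mathsf N=\Upsilon+\text{a negligible variable},
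\end{equation}
where $\Upsilon$ is $\cG_{n-m}$-measurable. If $V_r=0$, then $\sum_{t\le n-m}\jmath_t$ differs negligibly from $\sum_{t\le n-m}(f+h)(Y_t)$. In that case $\Upsilon$ can be taken $\cF_{n-m}$-measurable.

We test \eqref{eq:pin} against a variable $\Psi$ orthogonal to $\Upsilon$. If $V_r>0$, take $\Psi=\mathsf H+\tau\mathsf N$ with $\tau=(1-\sqrt{V_f/V_r})_+$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality for $\E[\mathsf F\mathsf N]$,
\begin{align*}
-\E[\Sigma_m\Psi]&\ge m\big(V_h+\tau V_r-\tau\sqrt{V_fV_r}\big)-o(m)=m\sigma^2-o(m),\\
\E[\Psi^2]&=m(V_h+\tau^2V_r)+o(m)=m\sigma^2+o(m).
\end{align*}
If $V_r=0$, the choice $\Psi=\mathsf F+\mathsf H'$ gives the same two final estimates. In both cases, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var}
\E[\Sigma_m^2]\ge m\sigma^2-o(m).
\end{equation}

Let $\nabla_t=\E[\,\cdot\,|\cF_t]-\E[\,\cdot\,|\cF_{t-1}]$, and put $a_j=\E[(\nabla_{n-j+1}\Sigma)^2]$. Then $\E[\Sigma_m^2]=a_1+\dots+a_m$. At most $j$ of the variables $\nabla_{n-j+1}\bar u_t$ are nonzero. By orthogonality, the Cauchy--Schwarz inequality, and summation by parts,
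\[
\sum_t\E[\bar u_t^2]\ge\sum_{j\le N}\sum_t\E[(\nabla_{n-j+1}\bar u_t)^2]\ge\sum_{j\le N}\frac{a_j}j\ge\sum_{m<N}\frac{\E[\Sigma_m^2]}{m(m+1)} .
\]
By \eqref{eq:var}, the right side is at least $(\sigma^2-o(1))\log n$. With \eqref{eq:quad}, this proves \eqref{eq:steer}.

\subsection{The Terminal Loss}\label{app:layer}
A pmf $\pi_1\ge\pi_2\ge\cdots$ is the mixture of the uniform pmfs on $\{1,\dots,j\}$ with weights $j(\pi_j-\pi_{j+1})$. Apply this to the posterior of $M$ given $\cF_{n-T}$. We obtain an auxiliary variable $K'$ such that, given $\cF_{n-T}$ and $K'$, the message is uniform on its $K'$ most likely values. The last $T$ symbols then form a deterministic feedback code with $K'$ messages.

Let $\mathcal O$ be the event that this code has error probability at most $e^{-k}$. By \eqref{eq:rel} and the choice of $k$, $T\Pr[\mathcal O^c]=o(1)$. On $\mathcal O$, the code has loss at least $\Theta(T,k)$, and $K'\le2|\mathcal Y|^T$.

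The variable equal to $\lceil\log K'\rceil$ on $\mathcal O$ and to $\infty$ elsewhere takes $O(T)$ values. Conditioning on it gives
\[
\sum_{t>n-T}\E[I(P_t)]=I(M;Y_{n-T+1}^n|\cF_{n-T})\le\E[1_{\mathcal O}\log K']+O(\log T).
\]
Consequently,
\[
\sum_{t>n-T}\E[\ell(P_t)]\ge\E\Big[1_{\mathcal O}\Big(T\G+\lambda\sum_{t>n-T}c(X_t)-\log K'\Big)\Big]-O(\log T)\ge\Theta(T,k)-O(\log T).
\]
Adding \eqref{eq:steer} and using \eqref{eq:budget} proves the theorem.

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
We have $\rho\ge0$, $\rho(\R)=0$ and $\rho(I(P))\le\ell(P)$. With $\gamma$ as in Section~\ref{sec:ach}, the pmf $P_u=P^*(1+u\gamma)$ has $\ell(P_u)=O(u^2)$ and $I(P_u)=\R+u+O(u^2)$. Hence $\rho'(\R)=0$, and
\begin{equation}\label{eq:rho}
\rho(x)\ge\int_{(0,\R)}(s-x)_+\,\rho''(ds),\qquad\text{with equality for }0\le x\le\R .
\end{equation}
Since $\rho'\ge-1$ and $\psi\le\R/\mathsf E(\R)$ on $[0,\R]$, $\theta$ is finite. Let $T=Ak$.

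\subsection{Lower Bound}
Take a $(T,k)$-code and let $I_t=I(X_t;Y_t|Y^{t-1})$. Then $\E[c(X_t)]\ge\Gamma(I_t)$. By \eqref{eq:fano} and \eqref{eq:rho}, the loss is at least
\[
\int_{(0,\R)}\sum_t(s-I_t)_+\,\rho''(ds)-O(1).
\]
Fix $\delta\in(0,1)$ and $0<x<s<\R$ with $\mathsf E(x)<\infty$. Let $m=\lfloor(1-\delta)k/\mathsf E(x)\rfloor\le T$. Decompose the posterior at time $T-m$ into uniform pmfs of size $K'$, as in Appendix~\ref{app:layer}.

The function $P_e(m,\cdot)$ is nondecreasing. So for large $k$, the conditional error probability is at least $e^{-(1-\delta/2)k}$ whenever $K'\ge e^{mx}$. This event therefore has probability at most $e^{-\delta k/2}$. Conditioning on its indicator gives $\sum_{t>T-m}I_t\le mx+O(1)$, and hence $\sum_t(s-I_t)_+\ge m(s-x)-O(1)$.

Letting $\delta\to0$ and optimizing over $x$ gives $\liminf_k\frac1k\sum_t(s-I_t)_+\ge\psi(s)$. Fatou's lemma completes the proof.

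\subsection{Upper Bound}
The function $\psi$ is convex, continuous and nondecreasing on $[0,\R]$, with $\psi(0)=0$. Define
\[
\Pi(\tau)=\max_{0\le s\le\R}\{s\tau-\psi(s)\}.
\]
This function is convex, vanishes for $\tau\le0$, and has slopes in $[0,\R]$. By convex duality, $\int_0^\infty(s-\Pi'(\tau))_+d\tau=\sup_\tau\{s\tau-\Pi(\tau)\}=\psi(s)$. So \eqref{eq:rho} gives
\begin{equation}\label{eq:int}
\int_0^\infty\rho(\Pi'(\tau))\,d\tau=\theta .
\end{equation}
Moreover, for $\tau>0$,
\begin{equation}\label{eq:safe}
0<x<\Pi(\tau)/\tau\quad\Longrightarrow\quad\tau\mathsf E(x)>1 .
\end{equation}
Indeed, if $s$ attains $\Pi(\tau)$, then $s>x$ and $(s-x)/\mathsf E(x)\le\psi(s)=s\tau-\Pi(\tau)<(s-x)\tau$.

Fix a small $\delta>0$ with $1/\delta$ an integer, and put $\Pi_\delta(\tau)=\Pi(\tau-\tau_0-2\delta)$. Divide the $T$ symbols into $A/\delta$ blocks of length $\delta k$; rounding affects only $o(k)$ terms. The block that starts $\tau k$ symbols before the end carries an independent submessage of
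\[
(1-\delta)k\,[\Pi_\delta(\tau)-\Pi_\delta(\tau-\delta)]
\]
nats. If $\bar s$ is the mean slope of $\Pi_\delta$ on $[\tau-\delta,\tau]$, the block has rate $(1-\delta)\bar s$. It uses an ordinary code with vanishing error probability and cost at most $\Gamma(\bar s)+o(1)$ per symbol. Empty blocks use a letter of cost zero.

The transmitter knows whether each block was decoded correctly. Each nonempty block is checked as follows.
\begin{itemize}
\item If $W$ has a zero, choose $x_0,x_1,y_0$ with $W(y_0|x_1)>0=W(y_0|x_0)$. Reserve the last $\lceil\sqrt k\rceil$ symbols of the block. In them, the transmitter repeats $x_1$ if the decision is correct and $x_0$ otherwise. The check passes if $y_0$ is received, as in \cite{Bur}. A wrong decision never passes.
\item Otherwise, give each block its own signature of length $(\tau_0+\delta)k$, tested on the outputs that follow the block. The check fails if the alarm sounds. The transmitter keeps to its schedule until the first wrong decision, and then sends the signature of that block. By \eqref{eq:alarm}, this signature is missed with probability $o(e^{-k})$.
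\end{itemize}

At the first failed check, both terminals abandon the schedule. They use an optimal unconstrained feedback code for the submessages of that block and all later blocks. If the block started at $\tau$, these contain $(1-\delta)k\Pi(\tau')$ nats, where $\tau'=\tau-\tau_0-2\delta$. At least $\tau'k$ symbols remain. By \eqref{eq:safe}, this code has error probability $o(e^{-k})$.

The number of blocks is fixed, so the total error probability is $o(e^{-k})$. The schedule is followed to the end with probability $1-o(1)$. By Markov's inequality, the signatures can be fixed so that both statements remain true.

By convexity of $\Gamma$ and \eqref{eq:int}, the loss divided by $k$ is at most
\[
A\G+\lambda\int_0^A\Gamma(\Pi_\delta'(\tau))\,d\tau-(1-\delta)\Pi_\delta(A)+o(1)\le\theta+(\tau_0+2\delta)\G+\delta A\R+o(1).
\]
Letting $\delta\to0$ proves the proposition.

\end{document}
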